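# Eigenpair Estimation versus Density Estimation for Weighted Laplace–Beltrami Operators on Manifolds

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much must be learned about a density $\rho$ on a closed $d$-dimensional manifold in order to learn finitely many eigenpairs of $\Delta_\rho=-\rho^{-1}\operatorname{div}(\rho^2\nabla\,\cdot\,)$ in $H^1$. García Trillos, Li and Venkatraman found that both problems have minimax rate $n^{-2/(d+4)}$ over $C^2$ densities. We show that their relation is decided by the geometry of the eigenfunction gradients.

First, at a smooth density with nondegenerate eigenfunctions, the squared eigenpair error controls $\int|\tilde\rho-\rho|^p$ if and only if $p\ge 3-1/r$. Here $r$ is the length of the Lie brackets of the gradients needed to span every tangent space. The two losses are therefore equivalent exactly when the eigenfunctions form an immersion. A single eigenfunction still determines the density, with $p=3$.

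Second, graph Laplacians attain the rate $n^{-2/(d+4)}$ for densities that are only Lipschitz, provided the target eigenfunctions have three derivatives. On this larger class, the density can be estimated at the same rate if the gradients have rank above $d/2$, and only polynomially more slowly if they have rank below $d/2$. For one eigenfunction and $d\ge3$, the density rate away from critical points is exactly $n^{-1/(d+1)}$.

## 1. Introduction

Suppose that $x_1,\dots,x_n$ are independent samples from a density $\rho$ on a $d$-dimensional manifold $\mathcal M\subset\mathbb R^D$. The graph Laplacian with kernel $\eta$ and connectivity $\varepsilon$ is
$$
\mathcal L_nu(x_i)=\frac1n\sum_{j=1}^nK(x_i,x_j)\big(u(x_i)-u(x_j)\big),\qquad K(x,y)=\frac{2}{\sigma_\eta\varepsilon^{d+2}}\,\eta\Big(\frac{|x-y|}{\varepsilon}\Big),
$$
where $\sigma_\eta=\int_{\mathbb R^d}z_1^2\eta(|z|)\,dz$. Its low eigenpairs approximate those of
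$$
\Delta_\rho f=-\frac1\rho\operatorname{div}(\rho^2\nabla f).
$$

García Trillos, Li and Venkatraman [12] studied the estimation of these eigenpairs in $H^1$. For $C^2$ densities they obtained the minimax rate $n^{-2/(d+4)}$, which is also the rate for estimating $\rho$ in $L^2$. A density estimator yields an eigenpair estimator by substitution. They point out that this reduction cannot simply be reversed, because different densities can have very similar eigenpairs. Their observation suggests the following question:

> *Does one have to learn the density in order to learn the eigenpairs?*

We answer it in two steps.

1. We find the sharp exponent with which a given set of eigenpairs determines the density.
2. We move the smoothness assumption from the density to the eigenfunctions being estimated. Graph Laplacians keep their rate, whereas the rate for the density changes when the rank of the eigenfunction gradients crosses $d/2$.

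### 1.1. Setup

Fix a smooth, closed, connected manifold $\mathcal M\subset\mathbb R^D$ of dimension $d\ge2$ and volume one. Write $0=\lambda_1<\lambda_2\le\cdots$ for the eigenvalues of $\Delta_\rho$, and $f_l$ for its eigenfunctions, normalized in $L^2(\rho)$. Fix a finite nonempty set $L\subset\{2,3,\dots\}$ and put $F_\rho=(f_l)_{l\in L}$.

**Definition 1.1 (Density classes).** Fix positive constants $\rho_{\min},\rho_{\max},c_1,c_2,c_3,\gamma$ and an exponent $q\in(d,\infty)$.

- $\mathcal P^1$ consists of the probability densities with $\rho_{\min}\le\rho\le\rho_{\max}$ and $\|\nabla\rho\|_\infty\le c_1$.
- $\mathcal P$ consists of the $\rho\in\mathcal P^1\cap C^2$ with $\|\nabla^2\rho\|_\infty\le c_2$. This is the class used in [12].
- A subscript $\gamma$ adds the condition $|\lambda_j-\lambda_l|\ge\gamma$ for all $l\in L$ and $j\ne l$.
- $\mathcal Q$ consists of the $\rho\in\mathcal P^1_\gamma$ with $\|f_l\|_{W^{3,q}}\le c_3$ for all $l\in L$.

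A density is *interior* to a class if it is smooth and satisfies the defining inequalities strictly.

Elliptic regularity gives $\mathcal P_\gamma\subset\mathcal Q$ when $c_3$ is large. Following [12], we compare eigenpairs through
$$
\mathsf d(\rho,\tilde\rho)=\sum_{l\in L}\Big(|\lambda_l-\tilde\lambda_l|+\min_\pm\|f_l\pm\tilde f_l\|_{H^1}\Big).
$$
The same formula defines the loss of an estimator $(\hat\lambda_l,\hat f_l)_{l\in L}$, and $R_n^{\rm eig}(\mathcal C)$ denotes the minimax expected loss over a class $\mathcal C$. For a nonempty open set $W\subset\mathcal M$, let
$$
R_n^{\rm dens}(\mathcal C;W)=\inf_{\hat\rho}\sup_{\rho\in\mathcal C}\mathbb E\|\hat\rho-\rho\|_{L^2(W)}.
$$
We omit $W$ when $W=\mathcal M$.

**Definition 1.2 (Step).** Let $X_l=\nabla f_l$. For a word $I=(l_1,\dots,l_m)$ with letters in $L$, set $|I|=m$ and $X_I=[X_{l_1},[X_{l_2},\dots,X_{l_m}]\dots]$. The *step* of a smooth density is the least $r$ such that the $X_I(x)$ with $|I|\le r$ span $T_x\mathcal M$ at every $x$. If there is no such $r$, the step is $\infty$.

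Thus $r=1$ means that $F_\rho$ is an immersion, and a single eigenfunction has $r=\infty$.

### 1.2. Main Results

**Theorem 1.3.** *Let $\rho$ be interior to $\mathcal P_\gamma$, with step $r\in\{1,2,\dots,\infty\}$. Assume that $F_\rho$ and $dF_\rho$ have no common zero, and let $p\ge1$. There is a constant $C$ such that*
$$
\int_{\mathcal M}|\tilde\rho-\rho|^p\le C\,\mathsf d(\rho,\tilde\rho)^2\qquad\text{for all }\tilde\rho\in\mathcal P_\gamma \tag{1.1}
$$
*if and only if $p\ge3-1/r$.*

The assumption on common zeros is automatic when $r<\infty$. For one eigenfunction it says that $0$ is a regular value. Uniqueness of the density needs no such assumption; see Proposition 2.3.

**Corollary 1.4.** *Let $\rho$ be as in Theorem 1.3. Set $\theta=1$ if $r=1$, $\theta=4/5$ if $r=2$, and $\theta=2/3$ otherwise. There are $\delta_0,c,C>0$ such that, for all $n$ and all $\mathcal C\subset\{\tilde\rho\in\mathcal P_\gamma:\|\tilde\rho-\rho\|_\infty\le\delta_0\}$,*
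$$
c\,R_n^{\rm eig}(\mathcal C)\le R_n^{\rm dens}(\mathcal C)\le C\,R_n^{\rm eig}(\mathcal C)^\theta .
$$
*If $3\le r<\infty$ and $\mathcal C$ is bounded in $C^r$, one may take $\theta=2r/(3r-1)$, with $\delta_0$ and $C$ depending on that bound.*

The proof does not use the way in which the data are generated. For an immersion, the two problems are thus locally equivalent also under dependent, contaminated or privatized sampling.

We turn to graph Laplacians. Assume that $\eta(t)$ is a smooth function of $t^2$ that is nonincreasing, positive on $[0,1)$ and zero on $[1,\infty)$, with $\int_{\mathbb R^d}\eta(|z|)\,dz=1$. Let $\mu_n$ be the empirical measure, and let $\langle\cdot,\cdot\rangle_n$ and $\|\cdot\|_n$ refer to $L^2(\mu_n)$. The discrete $H^1$ norm is given by $\|u\|_{1,n}^2=\|u\|_n^2+\langle\mathcal L_nu,u\rangle_n$. Let $(\lambda_{n,l},\phi_{n,l})$ be the normalized eigenpairs of $\mathcal L_n$, and let $\mathcal I$ be the local quadratic extension defined in Section 3.2.

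**Theorem 1.5.** *Take $\varepsilon=n^{-1/(d+4)}$. For $l\in L$, large $n$, and the appropriate sign of $\phi_{n,l}$,*
$$
\sup_{\rho\in\mathcal Q}\mathbb E\Big[|\lambda_{n,l}-\lambda_l|+\|\phi_{n,l}-f_l\|_{1,n}+\|\mathcal I\phi_{n,l}-f_l\|_{H^1}\Big]\le Cn^{-\frac2{d+4}}.
$$

The corresponding bound in [12] assumes $\rho\in C^{2,\alpha}$ and has a logarithmic factor. Our last theorem shows that the weaker assumption changes the statistical problem.

**Theorem 1.6.** *Let $\rho_0$ be interior to $\mathcal Q$, let $W\subset\mathcal M$ be open and nonempty, and let $1\le k\le d$. Put $\mathcal Q_0=\{\rho\in\mathcal Q:\|\rho-\rho_0\|_\infty\le\delta_0\}$. For small $\delta_0>0$ and large $n$, the following hold.*

1. *$R_n^{\rm eig}(\mathcal Q_0)\asymp n^{-2/(d+4)}$.*
2. *If $\operatorname{rank}dF_{\rho_0}\le k$ on $W$, then $R_n^{\rm dens}(\mathcal Q_0;W)\ge c\,n^{-3/(2d+6-k)}$. If $|L|=1$, then also $R_n^{\rm dens}(\mathcal Q_0;W)\ge c\,n^{-1/(d+1)}$.*
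3. *If $\operatorname{rank}dF_{\rho_0}\ge k$ on $\overline W$ and $2k\ne d$, then*
$$
R_n^{\rm dens}(\mathcal Q_0;W)\le C\big(n^{-2/(d+4)}+n^{-1/(d+2-k)}\big).
$$

Each of the exponents $3/(2d+6-k)$ and $1/(d+2-k)$ is smaller than $2/(d+4)$ exactly when $k<d/2$. This has three consequences.

- If the rank exceeds $d/2$ everywhere, the density can be estimated as fast as the eigenpairs.
- If $|L|<d/2$, the graph Laplacian estimates the eigenpairs polynomially faster than any procedure can estimate the density.
- If $|L|=1$, $d\ge3$, and $\overline W$ contains no critical point of the eigenfunction, then $R_n^{\rm dens}(\mathcal Q_0;W)\asymp n^{-1/(d+1)}$.

**Remark 1.7 (Scope).** Constants may depend on $\mathcal M$, $L$, $\eta$, the class parameters, and the reference density and set $W$ when these appear. In Theorem 1.5, only the extension $\mathcal I$ uses knowledge of $\mathcal M$. We do not determine the exact density rate for $1<k<d/2$ or for $k=d/2$.

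### 1.3. Key Ideas in the Proofs

The operator $\Delta_\rho$ is linear in $\rho$. With $\Delta=\operatorname{div}\nabla$, the eigenvalue equation can be written as
$$
T_f\rho=-\lambda f,\qquad T_fh:=2\nabla f\cdot\nabla h+h\Delta f=2\operatorname{div}(h\nabla f)-h\Delta f. \tag{1.2}
$$
The operator $T_f$ is skew-symmetric in $L^2(\mathcal M)$. Up to a lower-order term, $\mathsf d(\rho,\rho+h)$ is comparable to $\sum_l\|T_{f_l}h\|_{H^{-1}}$. The eigenpairs therefore record only the derivatives of $h$ along the fields $X_l$.

Brackets of length $r$ recover $1/r$ of a derivative in the remaining directions, which controls $h$ in $H^{-1+1/r}$. Interpolation with the $C^2$ bound gives the exponent $3-1/r$.

Equation (1.2) also shows that a smooth eigenfunction makes $\rho$ smooth along its gradient lines, while allowing it to be rough across them. The bias of the graph Laplacian is insensitive to that roughness, because the population operator equals a local average of $\Delta_\rho$ up to an error involving only one derivative of $\rho$.

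### 1.4. Literature Review

**Spectral estimation.** The use of an $H^{-1}$ bound on the graph residual comes from [12], as does the bound of the eigenpair loss by the density loss. Among later works:

- Chaubet and Divol [8] find minimax rates for eigenvalues, and for eigenfunctions in Lebesgue norms, when the density has regularity at least two. Their rates beat the density rate because the loss is weaker. We keep the $H^1$ loss.
- Divol [9] bounds the stochastic error of a differently normalized graph Laplacian without logarithms and without smoothness of the density. The $O(\varepsilon^2)$ bias quoted there still assumes $\rho\in C^{2,\alpha}$. The new ingredient in Theorem 1.5 is the bias estimate, Proposition 3.1.
- Pal [16] shows that the whole population operator at a fixed bandwidth determines the density.

**Coefficient identification.** Reading an elliptic equation as a transport equation for its coefficient goes back at least to Richter [17] and Alessandrini [2]. Bonito et al. [6] obtain Hölder stability from $H^1$ data by testing against the solution times a coefficient difference; Proposition 2.3 uses a cubic version of that test. Bal and Uhlmann [4] reconstruct coefficients from solutions whose gradients span. The closest result for eigenfunctions is that of Alberti, Barnes, Jambhale and Nickl [1]. For a divergence-form operator they bound $\|h\|_{L^1}$ by $\sum_l\|\operatorname{div}(h\nabla f_l)\|_{L^2}$, which corresponds to $H^2$ data. We know of no earlier result in which brackets of the gradients determine the stability exponent.

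**Subelliptic estimates.** For smooth fields, the gain of $1/r$ derivatives is due to Rothschild and Stein [18], following Hörmander [14]. We need uniform constants for rough fields, so we give a direct proof using Hörmander's commutators of flows. See [7] for these commutators in low regularity.

### 1.5. Outline

Section 2 proves Theorem 1.3 and Corollary 1.4. Sections 3 and 4 prove Theorems 1.5 and 1.6. Appendix A contains the geometric facts used along the way.

**Additional notation.** An unlabelled norm is an $L^2$ norm. For a vector field $X$ we write $Xu$ for the derivative of $u$ along $X$, and $e^{tX}$ for the flow. On $\mathbb R^d$, $u=\sum_{j\ge0}u_j$ is a Littlewood–Paley decomposition. Here $u_j=\varphi_j*u$, the kernels are Schwartz, and $\varphi_j=2^{jd}\varphi(2^j\cdot)$ has frequencies of size $2^j$ for $j\ge1$.

## 2. Recovering the Density from Eigenpairs

### 2.1. Preliminaries

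Let $\rho,\tilde\rho\in\mathcal P^1$ and $l\in L$. The min–max principle gives $c\le\lambda_l\le C$ and
$$
|\tilde\lambda_j-\lambda_j|\le C\lambda_j\|\tilde\rho-\rho\|_\infty\qquad\text{for all }j. \tag{2.1}
$$
Elliptic estimates for $\Delta f_l=-2\nabla\log\rho\cdot\nabla f_l-\lambda_lf_l/\rho$ bound $f_l$ in $W^{2,s}$ for every finite $s$. Hence $f_l$, $\nabla f_l$ and $\Delta f_l$ are uniformly bounded. If $\rho$ is bounded in $C^m$ with $m\ge2$, then $f_l$ is bounded in every $W^{m+1,s}$, hence in $C^{m,1/2}$, and $\Delta f_l$ is uniformly Lipschitz. By unique continuation [3], $f_l$ does not vanish on any nonempty open set.

We use the following standard perturbation bound both on the manifold and on the graph.

**Lemma 2.1.** *Let $A\ge0$ be self-adjoint with an orthonormal eigenbasis $(\phi_j)$ and eigenvalues $(\nu_j)$. Let $\|u\|_1^2=\|u\|^2+\langle Au,u\rangle$, with dual norm $\|\cdot\|_{-1}$. Suppose that $0\le\lambda,\nu_l\le\Lambda$ and that $|\nu_j-\lambda|\ge\gamma/2$ for $j\ne l$. Then*
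$$
|\nu_l-\lambda|+\min_\pm\|\phi_l\pm f\|_1\le C(\Lambda,\gamma)\,\delta,\qquad \delta:=\|(A-\lambda)f\|_{-1}+\big|\|f\|^2-1\big|.
$$

*Proof.* Write $f=\sum a_j\phi_j$, so that $\sum a_j^2(\nu_j-\lambda)^2/(1+\nu_j)\le\delta^2$. For $j\neq l$ we have $|\nu_j-\lambda|\ge c(1+\nu_j)$. Thus $\|f-a_l\phi_l\|_1\le C\delta$ and $\big||a_l|-1\big|\le C\delta$. If $|a_l|\ge1/2$, the $l$-th term gives $|\nu_l-\lambda|\le C\delta$. Otherwise $\delta\ge c$, and this bound is trivial. ∎

**Lemma 2.2.** *Let $\rho,\tilde\rho\in\mathcal P^1$ and $h=\tilde\rho-\rho$. For any choice of eigenfunctions,*
$$
\sum_{l\in L}\|T_{f_l}h\|_{H^{-1}}\le C\,\mathsf d(\rho,\tilde\rho). \tag{2.2}
$$
*If $\rho\in\mathcal P^1_\gamma$, then*
$$
\mathsf d(\rho,\tilde\rho)\le C\sum_{l\in L}\|T_{f_l}h\|_{H^{-1}}+C\|h\|_{H^{-1}}\le C'\|h\|. \tag{2.3}
$$

*Proof.* Drop the index $l$ and put $e=\tilde f-f$. By (1.2),
$$
T_fh=-(\Delta_{\tilde\rho}-\lambda)f=(\Delta_{\tilde\rho}-\tilde\lambda)e-(\tilde\lambda-\lambda)f. \tag{2.4}
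$$
Lipschitz functions are multipliers on $H^{\pm1}$, so $\Delta_{\tilde\rho}:H^1\to H^{-1}$ is bounded. This proves (2.2).

If $\|h\|_\infty$ is small, (2.1) lets us apply Lemma 2.1 to $\Delta_{\tilde\rho}$ on $L^2(\tilde\rho)$. The normalization error is $|\int f^2h|\le C\|h\|_{H^{-1}}$, and the first inequality in (2.3) follows. If $\|h\|_\infty\ge c$, the Lipschitz bound gives $\|h\|_{H^{-1}}\ge c'$, while $\mathsf d\le C$. The second inequality follows from the divergence form in (1.2). ∎

### 2.2. A Single Eigenfunction

**Proposition 2.3.** *If $\rho,\tilde\rho\in\mathcal P^1$ and the operators $\Delta_\rho,\Delta_{\tilde\rho}$ share a nonconstant eigenfunction, then $\rho=\tilde\rho$. Moreover, for all $\rho,\tilde\rho\in\mathcal P$ and $l\in L$,*
$$
\int(f_l^2+|\nabla f_l|^2)\,|\tilde\rho-\rho|^3\le C\,\mathsf d(\rho,\tilde\rho)^2. \tag{2.5}
$$

*Proof.* Let $\Delta_\rho f=\lambda f$ with $\lambda>0$, and let $u$ be Lipschitz. Then $T_f(\rho u)=2\rho\nabla f\cdot\nabla u-\lambda fu$. Multiply by $\rho f|u|u$ and integrate by parts, using $\operatorname{div}(\rho^2f\nabla f)=\rho^2|\nabla f|^2-\lambda\rho f^2$. This gives
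$$
-\int\rho f|u|u\;T_f(\rho u)=\int|u|^3\Big(\frac23\rho^2|\nabla f|^2+\frac13\lambda\rho f^2\Big). \tag{2.6}
$$

If also $\Delta_{\tilde\rho}f=\tilde\lambda f$, take $\rho u=\tilde\rho/\tilde\lambda-\rho/\lambda$. Then $T_f(\rho u)=0$, so $u$ vanishes on the dense set $\{f\ne0\}$. The two densities are proportional, and hence equal.

For (2.5), take $\rho u=h=\tilde\rho-\rho$, so that $u$ is bounded in $C^2$. Let $J=\int(f^2+|\nabla f|^2)|u|^3$. Integration by parts gives
$$
3\int f^2u^2|\nabla u|^2=-\int u^3\big(f^2\Delta u+2f\nabla f\cdot\nabla u\big)\le CJ.
$$
Therefore $\|\rho f|u|u\|_{H^1}^2\le CJ$. Now (2.6) yields $J\le C\|T_fh\|_{H^{-1}}J^{1/2}$, and (2.2) finishes the proof. ∎

### 2.3. A Subelliptic Estimate

**Proposition 2.4.** *Let $1\le r<\infty$. Suppose that functions $f_l$, $l\in L$, and their gradient fields satisfy*
$$
\|f_l\|_{C^{\max(r,2),1/2}}+\|\Delta f_l\|_{C^{0,1}}\le B,\qquad \sum_{|I|\le r}(X_I\cdot\xi)^2\ge B^{-1}|\xi|^2\quad(\xi\in T\mathcal M).
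$$
*Then, with $C=C(\mathcal M,|L|,r,B)$,*
$$
\|h\|_{H^{-1+1/r}}\le C\sum_{l\in L}\|T_{f_l}h\|_{H^{-1}}\qquad\text{for all }h\in L^2(\mathcal M).
$$

*Proof.* **Step 1: An interpolation inequality.** Let $U$ be a ball compactly contained in a chart. Cut off the fields outside a neighborhood of $\overline U$. They become fields on $\mathbb R^d$ that are bounded in $C^{r-1,1/2}\cap C^1$ and have Lipschitz divergence.

Let $|I|=m\le r$. Appendix A.2 provides a composition $\Phi_t$ of boundedly many flows $e^{\pm tX_l}$ such that, uniformly in $x$,
$$
\Phi_t(x)=x+t^mX_I(x)+O(t^{m+1/2}),\qquad D\Phi_t=\mathrm{Id}+O(t).
$$
Let $u\in H^2(\mathbb R^d)$ and let $t$ be small. Telescoping over the flows gives $\|u\circ\Phi_t-u\|\le Ct\sum_l\|X_lu\|$. The maps $x\mapsto x+s(\Phi_t(x)-x)$, $0\le s\le1$, are diffeomorphisms with Jacobian at least $1/2$. Taylor's formula therefore gives
$$
\|u\circ\Phi_t-u-t^mX_Iu\|\le Ct^{m+1/2}\|\nabla u\|+Ct^{2m}\|\nabla^2u\|.
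$$
Take $t=\tau^{1/m}$, divide by $\tau$, and sum over $I$. For small $\tau$ we obtain
$$
\|\nabla u\|_{L^2(U)}\le C\tau^{\frac1r-1}\sum_l\|X_lu\|+C\tau^{\frac1{2r}}\|\nabla u\|+C\tau\|\nabla^2u\|. \tag{2.7}
$$

**Step 2: Gain of regularity.** Let $0\le s\le1$, and let $h\in H^{-s}$ be supported in a fixed compact subset of $U$. The decay of $\varphi_j$ gives $\|\nabla h_j\|_{L^2(U^c)}\le C\|h\|_{H^{-1}}$. Apply (2.7) to $h_j$ with $\tau=c2^{-j}$. For small $c$, its last two terms are at most $\frac12\|\nabla h_j\|$. Hence
$$
2^{j/r}\|h_j\|\le C\sum_l\|X_lh_j\|+C\|h\|_{H^{-1}}.
$$
This also holds, trivially, for $j=0$.

For $X=X_l$, the operator $h\mapsto Xh_j-(Xh)_j$ has kernel
$$
\big(X(x)-X(y)\big)\cdot\nabla\varphi_j(x-y)+\varphi_j(x-y)\operatorname{div}X(y).
$$
This kernel is bounded by $C2^{jd}(1+2^j|x-y|)^{-d-1}$, and its $y$-gradient by $2^j$ times that quantity. By Schur's test and interpolation, the operator maps $H^{-s}$ to $L^2$ with norm at most $C2^{js}$. Thus
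$$
2^{j/r}\|h_j\|\le C\sum_l\|(X_lh)_j\|+C2^{js}\|h\|_{H^{-s}}.
$$

Multiply by $2^{-jt}$ with $t>s$, and sum the squares. For a smooth cutoff $\chi$, the difference $2X_l(\chi h)-\chi T_{f_l}h$ is a Lipschitz multiple of $h$. A partition of unity therefore gives, for $0\le s<t\le1$ and every $h\in H^{-s}(\mathcal M)$,
$$
\|h\|_{H^{-t+1/r}}\le C\sum_l\|T_{f_l}h\|_{H^{-t}}+C\|h\|_{H^{-s}}. \tag{2.8}
$$

**Step 3: Uniqueness.** Suppose that $h\in H^{-s}$ with $s<1$, and that $T_{f_l}h=0$ for all $l$. Each use of (2.8) gains at least $1/(2r)$ derivatives, so $h\in L^2$. By Friedrichs' lemma for first-order operators with Lipschitz coefficients [10], there are smooth $u^{(i)}\to h$ with $T_{f_l}u^{(i)}\to0$, both in $L^2$. Passing to the limit in
$$
\int f_l\,u\,T_{f_l}u=\int f_l\operatorname{div}(u^2\nabla f_l)=-\int u^2|\nabla f_l|^2
$$
gives $h\nabla f_l=0$. The gradients have no common zero, since all brackets would vanish there. Hence $h=0$.

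**Step 4: Conclusion.** Suppose that the estimate fails. Then there are admissible $f_l^{(i)}$ and $h^{(i)}$ with
$$
\|h^{(i)}\|_{H^{-1+1/r}}=1,\qquad \sum_l\big\|T_{f_l^{(i)}}h^{(i)}\big\|_{H^{-1}}\to0.
$$
Put $s=1-1/(2r)$. Along a subsequence, $h^{(i)}\to h$ in $H^{-s}$ and $f_l^{(i)}\to f_l$ in $C^{\max(r,2)}$. The limits $f_l$ are admissible, and (2.8) with $t=1$ shows that $h\ne0$.

For smooth $w$, the functions $T_{f_l^{(i)}}w$ converge uniformly and are uniformly Lipschitz, so they converge in $H^s$. By skew-symmetry, $T_{f_l}h=0$. This contradicts Step 3. ∎

### 2.4. Proof of Theorem 1.3

**Sufficiency.** Since $h=\tilde\rho-\rho$ is bounded, it is enough to treat $p=3-1/r$. For $r=\infty$, sum (2.5) over $l$. For finite $r$, put $s=1-1/r$. Proposition 2.4 and (2.2) give $\|h\|_{H^{-s}}\le C\mathsf d(\rho,\tilde\rho)$, which settles $r=1$.

For $0<s<1$ we interpolate pointwise, in the manner of Hedberg [13]. Let $b$ be a uniform bound for $|h|$ and $|\Delta h|$. The heat semigroup satisfies $|e^{t\Delta}h-h|\le bt$. Thus $|e^{t\Delta}h(x)|\ge|h(x)|/2$ whenever $t\le|h(x)|/(2b)$, and
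$$
|h(x)|^{2+s}\le C\int_0^1t^{s-1}|e^{t\Delta}h(x)|^2\,dt.
$$
Integrate in $x$ and use $\int_0^1t^{s-1}e^{-2t\nu}dt\le C(1+\nu)^{-s}$ for $\nu\ge0$. We get $\int|h|^{2+s}\le C\|h\|_{H^{-s}}^2$, as required.

**Necessity.** Let $m\le r$ be a positive integer. At some point, the brackets of length at most $m-1$ do not span. Appendix A.3 gives coordinates $z$ centered there, and integer weights $1\le w_j\le m$ with $w_d=m$, such that
$$
X_lz_j=O\big(|z|_w^{\,w_j-1}\big),\qquad |z|_w:=\max_j|z_j|^{1/w_j}. \tag{2.9}
$$
Fix a nonzero $\phi\in C_c^\infty(\mathbb R^d)$. Put $Z=\partial_{z_d}$ and $\bar w=\sum_jw_j$, and for small $t$ define
$$
g_t=\phi(t^{-w_1}z_1,\dots,t^{-w_d}z_d),\qquad h_t=c_0\,t^{3m}\operatorname{div}(g_tZ).
$$
Then $\int h_t=0$ and $\|h_t\|_{C^2}\le Cc_0$. For small fixed $c_0$, (2.1) shows that $\rho+h_t\in\mathcal P_\gamma$. In the rescaled coordinates, $h_t=c_0t^{2m}(\partial_d\phi+O(t^m))$, so
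$$
\int|h_t|^p\ge c\,t^{2mp+\bar w}.
$$

By (2.9), $|X_lg_t|\le C/t$. The commutator of $T_{f_l}$ with $g\mapsto\operatorname{div}(gZ)$ is a first-order operator with smooth coefficients. Consequently
$$
\|T_{f_l}h_t\|_{H^{-1}}+\|h_t\|_{H^{-1}}\le Ct^{3m}\big(\|X_lg_t\|+\|g_t\|\big)\le Ct^{3m-1+\bar w/2}.
$$
Together with (2.3), inequality (1.1) forces $t^{2mp}\le Ct^{6m-2}$ as $t\to0$. Thus $p\ge3-1/m$. Take $m=r$, or let $m\to\infty$ if $r=\infty$. ∎

*Proof of Corollary 1.4.* By (2.3), the eigenfunctions of densities in $\mathcal C$ are close in $H^1$ to those of $\rho$. They are bounded in $C^{2,1/2}$, so they are close in $C^2$. If $\mathcal C$ is bounded in $C^r$, they are close in $C^r$ for the same reason. For small $\delta_0$, the sufficiency proof therefore applies uniformly with $p=2/\theta$, using (2.5) when $\theta=2/3$. Hence
$$
c\,\mathsf d(\rho',\rho'')\le\|\rho'-\rho''\|\le C\,\mathsf d(\rho',\rho'')^\theta\qquad(\rho',\rho''\in\mathcal C).
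$$
In either problem, replace a given estimator by an almost nearest element of a countable dense subset of $\mathcal C$. This at most doubles its loss, up to an arbitrarily small error. The displayed inequalities and Jensen's inequality give the result. ∎

**Remark 2.5 (Examples of every finite step).** For smooth $\rho$, eigenfunction expansions of the ambient coordinates converge in $C^1$. So $r=1$ once $L$ is a long enough initial segment.

For higher steps, take the uniform density on a flat torus whose frequency lattice has a basis $\xi_1,\dots,\xi_d$ with tridiagonal Gram matrix. Choose the $2d-1$ free entries rationally independent. With $\vartheta_j=\xi_j\cdot x$, consider the eigenfunctions
$$
\sin\vartheta_1,\ \cos\vartheta_1,\ \cos\vartheta_2,\ \dots,\ \cos\vartheta_d.
$$
Since $[\xi_{j-1},(\sin\vartheta_j)\xi_j]=(\xi_{j-1}\cdot\xi_j)(\cos\vartheta_j)\xi_j$, induction shows that $\xi_j$ is a smooth combination of brackets of length at most $j$. At the origin, (2.9) holds for $x=\sum_jz_j\xi_j$ and $w_j=j$. The step is thus $d$.

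These eigenvalues are double, but they are simple among even functions and among odd functions. Taking $\phi$ odd makes $h_t$ even, and the proof applies within each parity. With eigenpairs matched by parity, the sharp exponent is $3-1/d$.

## 3. An Upper Bound Through Graph Laplacians

### 3.1. Bias Analysis

Let $\psi(t)=\int_t^\infty s\eta(s)\,ds$, the kernel used for interpolation in [11, 12], and put $\Psi(x,y)=\sigma_\eta^{-1}\varepsilon^{-d}\psi(|x-y|/\varepsilon)$. Define
$$
\mathcal L_\varepsilon u(x)=\int K(x,y)\big(u(x)-u(y)\big)\rho(y)\,dy,\qquad Su(x)=\int\Psi(x,y)u(y)\,dy.
$$
Let $A_\varepsilon$ denote $\mathcal L_\varepsilon$ with $\rho$ replaced by $1$.

**Proposition 3.1.** *For $\rho\in\mathcal P^1$, $u\in H^3$ and small $\varepsilon$,*
$$
\|\mathcal L_\varepsilon u-S\Delta_\rho u\|_{H^{-1}}+\varepsilon\|\mathcal L_\varepsilon u-S\Delta_\rho u\|\le C\varepsilon^2\|u\|_{H^3}.
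$$

*Proof.* By density, we may assume that $u$ is smooth. If $\Pi_y$ is the projection onto $T_y\mathcal M$, then $2\nabla_y\Psi=K\,\Pi_y(x-y)$. Using $\Delta_\rho u=-2\operatorname{div}(\rho\nabla u)+\rho\Delta u$ and integrating by parts, we obtain the exact formula
$$
(\mathcal L_\varepsilon u-S\Delta_\rho u)(x)=\int\kappa(x,y)\rho(y)\,dy,
$$
where
$$
\kappa(x,y)=K(x,y)\big(u(x)-u(y)-(x-y)\cdot\nabla u(y)\big)-\Psi(x,y)\Delta u(y).
$$
Write this integral as $\rho(x)\beta(x)+\int\alpha(x,y)\,dy$, with
$$
\beta(x)=\int\kappa(y,x)\,dy,\qquad \alpha(x,y)=\kappa(x,y)\rho(y)-\kappa(y,x)\rho(x).
$$

**Step 1: The term $\beta$.** Let $\iota:\mathcal M\to\mathbb R^D$ be the inclusion. Since $\Delta\iota$ is normal to $\mathcal M$,
$$
\beta=-(A_\varepsilon+\Delta)u+\big((A_\varepsilon+\Delta)\iota\big)\cdot\nabla u-(S1-1)\Delta u.
$$
By (A.2) and (A.3), $\|\beta\|_{H^{-1}}+\varepsilon\|\beta\|\le C\varepsilon^2\|u\|_{H^3}$. Multiplication by the Lipschitz function $\rho$ preserves this bound.

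**Step 2: The term $\alpha$.** Let $G=|\nabla u|+|\nabla^2u|+|\nabla^3u|$. For $|x-y|\le\varepsilon$, let $[G]$ be its average on the minimizing geodesic from $y$ to $x$. Let $v(s)$, $0\le s\le1$, be the restriction of $u$ to that geodesic.

Along the geodesic, $|\nabla u|+|\nabla^2u|\le C[G]$. Also $\Pi_y(x-y)=\exp_y^{-1}x+O(\varepsilon^3)$, because geodesics have normal acceleration. Hence
$$
u(x)-u(y)-(x-y)\cdot\nabla u(y)=\tfrac12v''(0)+O(\varepsilon^3[G]).
$$
Exchanging $x$ and $y$ replaces $v''(0)$ by $v''(1)=v''(0)+O(\varepsilon^3[G])$. In addition, $|\Delta u(x)-\Delta u(y)|\le C\varepsilon[G]$. It follows that
$$
|\kappa(x,y)|\le C\varepsilon^{-d}[G],\qquad |\kappa(x,y)-\kappa(y,x)|\le C\varepsilon^{1-d}[G].
$$
Since $\rho$ is Lipschitz, $|\alpha|\le C\varepsilon^{1-d}[G]$.

Cauchy–Schwarz and (A.1) now give $\|\int\alpha(\cdot,y)\,dy\|\le C\varepsilon\|u\|_{H^3}$. Because $\alpha$ is antisymmetric, they also give
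$$
\Big|\iint\alpha(x,y)w(x)\Big|=\frac12\Big|\iint\alpha(x,y)\big(w(x)-w(y)\big)\Big|\le C\varepsilon^2\|u\|_{H^3}\|w\|_{H^1}.\qquad∎
$$

For $\rho\in\mathcal Q$ and $l\in L$ we have $S\Delta_\rho f_l=\lambda_lSf_l$. Proposition 3.1 and (A.3) therefore imply
$$
\|\mathcal L_\varepsilon f_l-\lambda_lf_l\|_{H^{-1}}+\varepsilon\|\mathcal L_\varepsilon f_l-\lambda_lf_l\|\le C\varepsilon^2. \tag{3.1}
$$

### 3.2. Extension Results

Take a maximal $\varepsilon/16$-separated set in $\mathcal M$, and let $B_a$ be the geodesic balls of radius $\varepsilon/8$ around its points. They have bounded overlap. Let $(\chi_a)$ be a subordinate smooth partition of unity with $|\nabla\chi_a|\le C/\varepsilon$.

Let $\Omega$ be the event that
$$
\tfrac12\rho_{\min}\int_{B_a}P^2\le\int_{B_a}P^2\,d\mu_n\le2\rho_{\max}\int_{B_a}P^2
$$
for every $a$ and every polynomial $P$ of degree at most two in normal coordinates on $B_a$. Bernstein's inequality for the entries of the rescaled Gram matrices gives $\mathbb P(\Omega^c)\le C\varepsilon^{-d}e^{-cn\varepsilon^d}$.

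On $\Omega$, let $P_au$ be the least-squares fit of such a polynomial to $u$ at the sample points in $B_a$, and put $\mathcal Iu=\sum_a\chi_aP_au$. Off $\Omega$, put $\mathcal I=0$. The range of $\mathcal I$ lies in a deterministic space $V$ of dimension at most $C\varepsilon^{-d}$.

**Lemma 3.2.** *On $\Omega$, every function $u$ on the sample satisfies*
$$
\|\mathcal Iu\|_{H^1}+\varepsilon^{-1}\|\mathcal Iu-u\|_n\le C\|u\|_{1,n}.
$$
*For continuous $f\in H^3$, we have $\mathbb E\big[\mathbf 1_\Omega\|\mathcal If-f\|_{H^1}^2\big]\le C\varepsilon^4\|f\|_{H^3}^2$.*

*Proof.* A least-squares fit is an orthogonal projection. By equivalence of norms on polynomials,
$$
\sup_{B_a}\big(|P_av|^2+\varepsilon^2|\nabla P_av|^2\big)\le C\varepsilon^{-d}\int_{B_a}v^2\,d\mu_n. \tag{3.2}
$$
In particular, $\|\mathcal Iu\|\le C\|u\|_n$.

Let $\bar u_a$ be the sample mean of $u$ on $B_a$. If $B_{a'}$ meets $B_a$, then $K\ge c\varepsilon^{-d-2}$ on $B_{a'}\times B_a$, so
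$$
\int_{B_{a'}}(u-\bar u_a)^2d\mu_n\le C\varepsilon^2\iint_{B_{a'}\times B_a}K(x,y)\big(u(x)-u(y)\big)^2d\mu_n\,d\mu_n.
$$
On $B_a$ we have $\mathcal Iu-\bar u_a=\sum_{a'}\chi_{a'}P_{a'}(u-\bar u_a)$. Apply (3.2), integrate over $B_a$ against the volume measure and against $\mu_n$, and sum over $a$. This proves the first claim.

For the second claim, the Bramble–Hilbert lemma gives deterministic quadratics $\pi_a$ with
$$
\|f-\pi_a\|_{L^2(B_a)}+\varepsilon\|\nabla(f-\pi_a)\|_{L^2(B_a)}\le C\varepsilon^3\|f\|_{H^3(B_a)}.
$$
Write $\mathcal If-f=\sum_a\chi_a\big(P_a(f-\pi_a)-(f-\pi_a)\big)$, apply (3.2), and take expectations. ∎

### 3.3. Proof of Theorem 1.5

Write $f=f_l$, $\lambda=\lambda_l$ and $\mathcal R=\mathcal L_nf-\lambda f$. Recall that $n\varepsilon^{d+4}=1$. Splitting a test function as $u=(u-\mathcal Iu)+\mathcal Iu$, Lemma 3.2 shows that on $\Omega$ the norm dual to $\|\cdot\|_{1,n}$ satisfies
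$$
\|\mathcal R\|_{-1,n}\le C\varepsilon\|\mathcal R\|_n+C\sup_{v\in V,\ \|v\|_{H^1}\le1}\langle\mathcal R,v\rangle_n. \tag{3.3}
$$

**Step 1: The first term.** Given $x_1$, the variable $\mathcal L_nf(x_1)$ has mean $\frac{n-1}n\mathcal L_\varepsilon f(x_1)$. Since $f$ is Lipschitz, its variance is at most $C/(n\varepsilon^{d+2})$. By (3.1), $\mathbb E\|\mathcal R\|_n^2\le C\varepsilon^2$.

**Step 2: The second term.** Fix $v$ with $\|v\|_{H^1}\le1$. By (3.1), $|\mathbb E\langle\mathcal R,v\rangle_n|\le C\varepsilon^2$. Moreover,
$$
\langle\mathcal R,v\rangle_n=\frac1{2n^2}\sum_{i\ne j}H(x_i,x_j)-\frac\lambda n\sum_if(x_i)v(x_i),
$$
where $H(x,y)=K(x,y)(f(x)-f(y))(v(x)-v(y))$.

By (A.1), $\mathbb EH^2\le C\varepsilon^{-d}$. Since $H$ vanishes for $|x-y|>\varepsilon$, Cauchy–Schwarz gives $\mathbb E\big(\mathbb E[H\mid x_1]\big)^2\le C$. The variance formula for U-statistics yields
$$
\operatorname{Var}\langle\mathcal R,v\rangle_n\le C\big(n^{-1}+n^{-2}\varepsilon^{-d}\big)\le C/n.
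$$
Expand the centered functional in an $H^1$-orthonormal basis of $V$. The supremum in (3.3) then has second moment at most $C\varepsilon^4+C\dim V/n\le C\varepsilon^4$.

**Step 3: Conclusion.** We use an a priori bound from [11, Theorem 2 and Corollary 1]. Uniformly over Lipschitz densities with the bounds defining $\mathcal P^1$, and for each fixed $j$, with probability at least $1-Cn^{-2}$,
$$
|\lambda_{n,j}-\lambda_j|\le C\big(\varepsilon+\varepsilon^{-1}n^{-1/d}(\log n)^{3/4}\big).
$$
The right side tends to zero. On this event for all $j\le l+1$, Lemma 2.1 applies to $\mathcal L_n$. Its input $\delta$ satisfies $\mathbb E[\mathbf 1_\Omega\delta]\le C\varepsilon^2$, by Steps 1 and 2 and the bound $\mathbb E\big|\|f\|_n^2-1\big|\le Cn^{-1/2}$.

This controls the first two terms of the theorem on the intersection of the two events. The third follows from Lemma 3.2 and $\mathcal I\phi_{n,l}-f=\mathcal I(\phi_{n,l}-f)+(\mathcal If-f)$. The loss is always at most $C\varepsilon^{-d-2}\le Cn$, so the exceptional events contribute $O(1/n)$. ∎

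## 4. Proof of Theorem 1.6

### 4.1. Lower Bounds

In this subsection, $f_l$ and $X_l$ belong to $\rho_0$. The following lemma allows perturbations that oscillate at frequency $m$, provided they vary more slowly along the fields $X_l$.

**Lemma 4.1.** *Let $1\le b\le m$. Let $g_1,\dots,g_N$ be smooth functions with disjoint supports in $W$, such that $\int g_a=0$, $\|g_a\|_{L^1}\asymp1/N$, and*
$$
|\nabla^jg_a|\le Cm^j\quad(j\le2),\qquad |\nabla^j(X_lg_a)|\le Cb\,m^j\quad(j\le1,\ l\in L).
$$
*For a small constant $c_0$, the densities*
$$
\rho_\omega=\rho_0+\frac{c_0}{bm}\sum_a\omega_ag_a,\qquad\omega\in\{0,1\}^N,
$$
*belong to $\mathcal Q_0$ and satisfy $\|f_l(\rho_\omega)-f_l\|_{W^{3,q}}\le Cc_0$. If $n\le b^2m^2N$, then $R_n^{\rm dens}(\{\rho_\omega\};W)\ge c/(bm)$.*

*Proof.* Put $h=\rho_\omega-\rho_0$ and $f=f_l$. The assumptions give
$$
|h|+|T_fh|\le Cc_0/m,\qquad |\nabla h|+|\nabla T_fh|\le Cc_0,\qquad |\nabla^2\rho_\omega|\le Cm.
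$$
By (2.1), $\rho_\omega\in\mathcal P^1_\gamma$ for small $c_0$. Let $e=f_l(\rho_\omega)-f$ and $\tilde\lambda=\lambda_l(\rho_\omega)$. By (2.3), $\|e\|_{H^1}+|\tilde\lambda-\lambda_l|\le Cc_0/m$. Equation (2.4) reads
$$
\rho_\omega\Delta e+2\nabla\rho_\omega\cdot\nabla e+\tilde\lambda e=-T_fh-(\tilde\lambda-\lambda_l)f.
$$
After division by $\rho_\omega$, the lower-order coefficients are uniformly bounded. Hence $\|e\|_{W^{2,q}}\le Cc_0/m$. Differentiating once gives
$$
\|e\|_{W^{3,q}}\le C\big(\|\nabla^2\rho_\omega\|_\infty\|\nabla e\|_{L^q}+\|e\|_{W^{2,q}}+c_0\big)\le Cc_0.
$$
Since $\rho_0$ is interior, $\rho_\omega\in\mathcal Q_0$ for small $c_0$.

Changing one coordinate of $\omega$ changes the density by at least $c/(bmN)$ in $L^1$, and gives a $\chi^2$ divergence of at most $C/(b^2m^2N)\le C/n$. Assouad's lemma [19, Theorem 2.12] bounds the $L^1(W)$ risk below by $c/(bm)$. The $L^2(W)$ risk is at least as large. ∎

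We use three families of disjoint boxes in a chart contained in $W$. Fix a nonzero $\phi\in C_c^\infty((0,1)^d)$ with integral zero. For each box, $g_a$ is the affine copy of $\phi$ on that box, divided by the volume density of the chart.

**Rank at most $k$.** Place $\asymp m^{d/2}$ disjoint cubes of side $m^{-1/2}$ in the chart. Orient the cube with center $y$ so that its first $k$ axes span a space containing every $X_l(y)$. Cut it along the other axes into boxes of width $1/m$. This gives $N\asymp m^{d-k/2}$ boxes.

On each cube, $X_l=X_l(y)+O(m^{-1/2})$, so Lemma 4.1 applies with $b=m^{1/2}$. Choosing $m^{d+3-k/2}\asymp n$ gives the lower bound $c\,m^{-3/2}\asymp n^{-3/(2d+6-k)}$.

**One eigenfunction.** The gradient of $f_l$ cannot vanish on all of $W$, since the equation would then force $f_l=0$ there. Choose coordinates near a noncritical point in which $X_l=\partial_1$. Use boxes of fixed length in the first direction and width $1/m$ in the others.

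Now $b=1$ and $N\asymp m^{d-1}$. Choosing $m^{d+1}\asymp n$ gives the lower bound $c\,n^{-1/(d+1)}$. This proves part 2.

**Eigenpairs.** Fix $l\in L$ and use the same coordinates, with cubes of side $1/m$. Then $b=m$ and $N\asymp m^d$, and we choose $m^{d+4}\asymp n$.

For $h=\rho_{\omega'}-\rho_\omega$ and large $m$, disjointness of the supports gives $\|T_{f_l}h\|\ge cm\|h\|$ and $\|T_{f_l}h\|_{H^1}\le Cm^2\|h\|$. Therefore $\|T_{f_l}h\|_{H^{-1}}\ge c\|h\|$, with $c$ independent of $c_0$. Since $W^{3,q}\subset C^2$, replacing $f_l$ by $f_l(\rho_\omega)$ changes this norm by at most $Cc_0\|h\|$. For small $c_0$, (2.2) yields
$$
\mathsf d(\rho_\omega,\rho_{\omega'})\ge c\|\rho_\omega-\rho_{\omega'}\|.
$$
Projecting an eigenpair estimator onto this finite family, we obtain
$$
R_n^{\rm eig}(\mathcal Q_0)\ge c\,R_n^{\rm dens}(\{\rho_\omega\})\ge c\,n^{-2/(d+4)}.
$$
Theorem 1.5 gives the matching upper bound, which proves part 1.

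### 4.2. An Upper Bound for the Density

We first estimate the gradient fields and then average along their flows.

**Step 1: Localization.** Align the signs of the eigenfunctions of every $\rho\in\mathcal Q_0$ with those of $\rho_0$. By (2.3) and the $W^{3,q}$ bound, they approach those of $\rho_0$ uniformly in $C^1$ as $\delta_0\to0$.

We can therefore cover $\overline W$ by finitely many small charts with the following property. In each chart, for all $\rho\in\mathcal Q_0$, a fixed choice of $k$ gradient fields $X_1,\dots,X_k$ lies within $1/(4k)$ of $\partial_1,\dots,\partial_k$. Using a fixed cutoff, extend these fields to uniformly Lipschitz fields on $\mathbb R^d$ with the same property.

It suffices to estimate the Lebesgue density $g$ of $\chi\rho\,d\mathrm{vol}$, where $\chi$ is a smooth cutoff supported where the fields are unchanged. Since $2X_l\rho=-\rho\Delta f_l-\lambda_lf_l$,
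$$
\|g\|_{H^1}+\sum_{i\le k}\|X_ig\|_{H^1}\le C. \tag{4.1}
$$

Apply Theorem 1.5 to the first half of the sample, and project the result onto $\mathcal Q_0$ as in the proof of Corollary 1.4. This produces $\bar\rho\in\mathcal Q_0$ for which $\bar\delta=\mathsf d(\rho,\bar\rho)$ satisfies $\mathbb E\bar\delta\le Cn^{-2/(d+4)}$. Let $Y_1,\dots,Y_k$ be its fields.

Because $\nabla g$ is bounded, $\|(Y_i-X_i)g\|\le C\bar\delta$. Because $Y_i$ is Lipschitz, $\|Y_ig_j-(Y_ig)_j\|\le C2^{-j}\|\nabla g\|$. With (4.1), these give
$$
\|Y_ig_j\|\le C(2^{-j}+\bar\delta). \tag{4.2}
$$

**Step 2: Averaging.** Define $M_0=\mathrm{Id}$ and
$$
M_tu(x)=t^{-k}\int_{[0,t]^k}u(\Gamma_sx)\,ds,\qquad\Gamma_s=e^{s_kY_k}\circ\cdots\circ e^{s_1Y_1}.
$$
For $t$ below a fixed $t_0$, the maps $\Gamma_s$ have Jacobians bounded above and below. Also $|\partial_{s_i}\Gamma_sx-\partial_i|\le1/(2k)$, so $|\Gamma_sx-\Gamma_{s'}x|\ge|s-s'|/2$. Telescoping and (4.2) give
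$$
\|M_tg_j-g_j\|\le Ct(2^{-j}+\bar\delta). \tag{4.3}
$$

Let $\hat g_j$ be the average of $\chi(x_i)\varphi_j(\cdot-x_i)$ over the second half of the sample. It is unbiased for $g_j$, with $\mathbb E\|\hat g_j-g_j\|^2\le C2^{jd}/n$.

The function $M_t\varphi_j(\cdot-y)$ has $L^1$ norm at most $C$. If $s^*$ minimizes $|\Gamma_sx-y|$, then $|\Gamma_sx-y|\ge|s-s^*|/4$. Hence its supremum is at most $C2^{j(d-k)}t^{-k}$. Conditioning on the first half of the sample, we get
$$
\mathbb E\|M_t(\hat g_j-g_j)\|^2\le C\,2^{j(d-k)}t^{-k}/n. \tag{4.4}
$$

**Step 3: Choice of scales.** Put $J=\min\{n^{2/(d+4)},n^{1/(d+2-k)}\}$ and $\hat g=\sum_{2^j\le J}M_{t_j}\hat g_j$, where
$$
t_j=0\ \text{ if }2^j\le n^{1/(d+4)},\qquad t_j=t_0\big(2^{j(d+2-k)}/n\big)^{1/(k+2)}\ \text{ otherwise}.
$$
By (4.1), the omitted levels contribute at most $C/J$. The levels with $t_j=0$ contribute at most $Cn^{-2/(d+4)}$.

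At each remaining level, $t_j\le t_0$ and $\mathbb E\bar\delta\le C2^{-j}$. By (4.3) and (4.4), its expected error is at most
$$
C\big(2^{j(d-2k)}/n\big)^{1/(k+2)}.
$$
These bounds form a geometric sequence. If $2k>d$, its first term dominates and is $O(n^{-2/(d+4)})$. If $2k<d$, its last term dominates and is $O(n^{-1/(d+2-k)})$. This proves part 3. ∎

## References

1. G. S. Alberti, D. Barnes, A. Jambhale, R. Nickl. On low frequency inference for diffusions without the hot spots conjecture. arXiv:2410.19393.
2. G. Alessandrini. An identification problem for an elliptic equation in two variables. *Ann. Mat. Pura Appl.* 145 (1986).
3. N. Aronszajn. A unique continuation theorem for solutions of elliptic partial differential equations or inequalities of second order. *J. Math. Pures Appl.* 36 (1957).
4. G. Bal, G. Uhlmann. Reconstruction of coefficients in scalar second-order elliptic equations from knowledge of their solutions. *Comm. Pure Appl. Math.* 66 (2013).
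5. A. Bellaïche. The tangent space in sub-Riemannian geometry. In *Sub-Riemannian Geometry*, Progr. Math. 144, 1996.
6. A. Bonito, A. Cohen, R. DeVore, G. Petrova, G. Welper. Diffusion coefficients estimation for elliptic partial differential equations. *SIAM J. Math. Anal.* 49 (2017).
7. M. Bramanti, L. Brandolini, M. Pedroni. Basic properties of nonsmooth Hörmander's vector fields and Poincaré's inequality. *Forum Math.* 25 (2013).
8. Y. Chaubet, V. Divol. Minimax spectral estimation of weighted Laplace operators. arXiv:2511.22694.
9. V. Divol. Spectral stability of empirical metric-measure Laplacians. arXiv:2608.23150.
10. K. O. Friedrichs. The identity of weak and strong extensions of differential operators. *Trans. Amer. Math. Soc.* 55 (1944).
11. N. García Trillos, M. Gerlach, M. Hein, D. Slepčev. Error estimates for spectral convergence of the graph Laplacian on random geometric graphs toward the Laplace–Beltrami operator. *Found. Comput. Math.* 20 (2020).
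12. N. García Trillos, C. Li, R. Venkatraman. Minimax rates for the estimation of eigenpairs of weighted Laplace–Beltrami operators on manifolds. arXiv:2506.00171.
13. L. I. Hedberg. On certain convolution inequalities. *Proc. Amer. Math. Soc.* 36 (1972).
14. L. Hörmander. Hypoelliptic second order differential equations. *Acta Math.* 119 (1967).
15. F. Jean. *Control of Nonholonomic Systems: From Sub-Riemannian Geometry to Motion Planning.* Springer, 2014.
16. S. Pal. Identifiability and consistent recovery for the unnormalized graph Laplace operators. arXiv:2610.17032.
17. G. R. Richter. An inverse problem for the steady state diffusion equation. *SIAM J. Appl. Math.* 41 (1981).
18. L. P. Rothschild, E. M. Stein. Hypoelliptic differential operators and nilpotent groups. *Acta Math.* 137 (1976).
19. A. B. Tsybakov. *Introduction to Nonparametric Estimation.* Springer, 2009.

## Appendix A. Background on Riemannian and Sub-Riemannian Geometry

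### A.1. Expansions Along Geodesics

Let $[g](x,y)$ be the average of $g$ on the minimizing geodesic between nearby points $x$ and $y$. Jensen's inequality and the invariance of Liouville measure under the geodesic flow give
$$
\iint_{|x-y|\le\varepsilon}[g]^2\le C\varepsilon^d\|g\|^2,\qquad \iint_{|x-y|\le\varepsilon}\big(w(x)-w(y)\big)^2\le C\varepsilon^{d+2}\|\nabla w\|^2. \tag{A.1}
$$

For $y=\exp_x(\varepsilon z)$, we have $|y-x|^2=\varepsilon^2|z|^2-\frac{\varepsilon^4}{12}|\mathrm{II}(z,z)|^2+O(\varepsilon^5)$. The volume density is $1-\frac{\varepsilon^2}6\mathrm{Ric}(z,z)+O(\varepsilon^3)$. Therefore
$$
K(x,y)\,dy=\varepsilon^{-2}\Big(\frac2{\sigma_\eta}\eta(|z|)+\varepsilon^2a(x,z)+O(\varepsilon^3)\Big)dz,
$$
where $a$ is bounded and even in $z$, and all terms vanish for $|z|>2$. Expand $u$ along geodesics with integral remainder, cancel the odd terms, and use (A.1). This gives
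$$
\begin{gathered}
\|(A_\varepsilon+\Delta)u\|_\infty\le C\varepsilon^2\|u\|_{C^4},\qquad \|(A_\varepsilon+\Delta)u\|\le C\varepsilon^j\|u\|_{H^{2+j}}\quad(j=1,2),\\
\|(A_\varepsilon+\Delta)u\|_{H^{-1}}\le C\varepsilon^2\|u\|_{H^3}.
\end{gathered} \tag{A.2}
$$
For the last bound, note that $A_\varepsilon+\Delta$ is symmetric. Its bound from $H^4$ to $L^2$ thus also holds from $L^2$ to $H^{-4}$, and we interpolate between the two.

Integration by parts gives $\int\psi(|z|)\,dz=\sigma_\eta$. The same expansion for $\Psi$ then yields
$$
\|S1-1\|_\infty\le C\varepsilon^2,\qquad\|Su-u\|\le C\varepsilon^2\|u\|_{H^2}. \tag{A.3}
$$

### A.2. Commutators of Flows

Let the fields be compactly supported and bounded in $C^{m-1,1/2}\cap C^1$. If $X$ is one of them and $v\in C^{m',1/2}$ with $0\le m'\le m$, Taylor's formula along the flow gives
$$
v\circ e^{tX}=\sum_{j\le m'}\frac{t^j}{j!}X^jv+O(|t|^{m'+1/2}),\qquad X^jv\in C^{m'-j,1/2}.
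$$
Apply this repeatedly, starting from a coordinate function. Up to a uniform error $O(t^{m+1/2})$, a composition of flows agrees with the corresponding product of formal exponentials, truncated at degree $m$.

For $|I|=m$, the iterated group commutator of these exponentials is $1+t^mX_I$ plus terms of higher degree. The associated composition of flows is the map $\Phi_t$ in Proposition 2.4.

### A.3. Privileged Coordinates

We use the following theorem; see [5, Section 4] or [15, Section 2.1]. Let $V_i$ be smooth fields near a point $o$, and let $\mathcal D^s$ be the span at $o$ of their brackets of length at most $s$. Suppose that $m$ is the least integer for which $\mathcal D^m$ is the whole tangent space. Then there are coordinates $z$ centered at $o$, and positive integer weights with maximum $m$, such that
$$
\mathcal D^s=\operatorname{span}\{\partial_{z_j}:w_j\le s\},\qquad V_iz_j=O\big(|z|_w^{\,w_j-1}\big).
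$$

We deduce (2.9) without assuming that the $X_l$ are bracket generating. For $m=1$, any chart works. Let $m\ge2$, and suppose that their brackets of length at most $m-1$ do not span at $x_0$. In local coordinates $(x,y)$ on $\mathcal M\times\mathbb R$, consider the fields
$$
X_l,\qquad\partial_y,\qquad y^{m-1}\partial_{x_1},\ \dots,\ y^{m-1}\partial_{x_d}.
$$
At $(x_0,0)$, their brackets first span at length exactly $m$, so the theorem applies.

Since $\partial_y\in\mathcal D^1$, some coordinate $z_{j_0}$ of weight one satisfies $\partial_{z_{j_0}}y\ne0$. The other $d$ coordinates therefore form a chart on $\{y=0\}$. On this hypersurface, $|z_{j_0}|\le C\max_{j\ne j_0}|z_j|$, and the $X_l$ are tangent to it. Restricting and relabelling the coordinates gives (2.9).
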